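\documentclass[aps,pre,reprint]{revtex4-1}
\usepackage{amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbf{E}}

\begin{document}

\title{Sharp limit on nonlinear memory in large random recurrent networks\\ with white input and sparse readout}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The distribution of the memory of a random recurrent network over polynomial degrees is studied in the limit of infinite size. We consider a sparse readout of activation potentials and a white Gaussian input of high dimension, and we assume that the mean-field dynamics becomes stationary. We prove a differential inequality for the generating function of the capacities of all degrees. It holds for every bounded Lipschitz activation function, every input strength, and every gain, ordered or chaotic. It covers leaky echo state networks and neurons that pass their total input through any sufficiently decaying linear filter. For odd activation functions without bias, the normalized generating function is at least $2\sin(\frac13\arcsin z)$, so that at most one third of the capacity is nonlinear. The standard echo state network attains this bound at the edge of chaos in the limit of weak input, and every sequence of such odd networks whose nonlinear share tends to one third acquires the same distribution over degrees. For standard networks up to the mean-field edge of chaos, the bound extends to population averages under a single input channel: exactly for binary input with Gaussian input weights, and in the weak-input limit for Gaussian input with the error function as activation.
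\end{abstract}

\maketitle

\section{Introduction}

A recurrent neural network with fixed random weights can compute on a time series through a trained linear readout~\cite{Jaeger2001,Maass2002}. For this purpose it must both retain past inputs and combine them nonlinearly. The first ability is measured by the memory capacity~\cite{Jaeger2002}. Dambre et al.~\cite{Dambre2012} extended this measure to a capacity $C_d$ for polynomials of each degree $d$ in the past inputs, and showed that the sum over all degrees is at most the number of readout neurons.

This sum rule underlies the trade-off between memory and nonlinearity~\cite{Dambre2012,Inubushi2017}, but it does not say which distributions over degrees a network can realize. One might expect that a suitable activation function, time constant, or gain would move nearly all of the capacity to high degrees. It has also long been suggested that computation is best near the edge of chaos~\cite{Bertschinger2004}. These expectations lead to an extremal problem: how nonlinear can the memory of a random network be, and which network is the most nonlinear?

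Most analytical work concerns the linear part. The mean-field theory of random networks~\cite{Sompolinsky1988,Molgedey1992,Massar2013} has been used to calculate linear memory in discrete~\cite{Toyoizumi2011} and continuous time~\cite{Schuecker2018}. Haruna and Nakajima~\cite{Haruna2019} found that the linear network memory of weakly driven echo state networks (ESNs) peaks before the edge of chaos. They left two questions open: the calculation of the nonlinear capacities, and the effect of leaky neurons, which can suppress chaos dynamically, on information processing. Later work has given general bounds on linear memory~\cite{Gonon2020,Ballarin2025}, its dependence on the readout size~\cite{Takasu2025}, and the covariance matrix of the activity~\cite{Clark2026}. Capacities of higher degree have been examined numerically~\cite{Takasu2025}, and their components were found to carry too little energy to survive realistic noise~\cite{Abdalla2026}.

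In this paper, we solve the extremal problem for a sparse readout of activation potentials under high-dimensional white input, assuming that the mean-field dynamics is stationary. For odd activation functions without bias, a single explicit function bounds the generating function of the $C_d$ for all gains and all neuronal filters considered. The standard ESN reaches this bound at the edge of chaos as the input becomes weak. With a general filter the mean-field equation is nonlocal and has no closed solution. The main idea is to assign a mean degree to each frequency and to use the permutation symmetry among the frequencies that the nonlinearity mixes. We also extend the bound for standard ESNs to a single input channel, including the weakly driven network of Ref.~\cite{Haruna2019}.

\section{Results}

\subsection{Echo State Networks}
\label{sec:model}

We consider $N$ neurons with states $\bm x(t)$ and activation potentials $\bm a(t)$, $t=1,2,\dots$, related by
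\begin{equation}
x_i(t+1)=f(a_i(t)),\qquad \bm x(1)=0 .
\end{equation}
The activation function $f$ is bounded and Lipschitz. The potentials are given either by
\begin{equation}
\bm a(t)=\bm\theta+\sum_{k=0}^{t-1}h_k\left[W\bm x(t-k)+sU\bm\xi(t-k)\right]
\label{eq:I}
\end{equation}
or by
\begin{equation}
\bm a(t)=\bm\theta+\sum_{k=0}^{t-1}h_kW\bm x(t-k)+sU\bm\xi(t).
\label{eq:II}
\end{equation}
The filter $h\neq0$ is real and satisfies $\sum_k k|h_k|<\infty$. Its signs are arbitrary in Eq.~(\ref{eq:I}), while in Eq.~(\ref{eq:II}) we require $h_k\ge0$. For $h_k=\delta_{k0}$, both equations give the \textit{standard ESN}. For $h_k=\alpha(1-\alpha)^k$, Eq.~(\ref{eq:I}) is the discretized model of Ref.~\cite{Schuecker2018} and Eq.~(\ref{eq:II}) is the leaky ESN~\cite{Jaeger2007}. Filters that change sign describe adapting or resonant neurons~\cite{Muscinelli2019}.

The entries of $W$ are independent $N(0,g^2/N)$ variables, and the biases $\theta_i$ are independent $N(0,\sigma_\theta^2)$ variables. The inputs $\bm\xi(t)$ are independent standard Gaussian vectors in $\mathbb R^m$, and $s>0$. Either $m=N$ and $U$ is the identity, or $U$ has independent $N(0,1/m)$ entries and $m\to\infty$ with $N$ at any rate. All of these variables are mutually independent. A single input channel is treated in Sec.~\ref{sec:single}. We write $\langle\cdots\rangle$ for the average over inputs and $\E$ for the average over weights and biases. We call the network \textit{odd} if $f$ is odd and $\sigma_\theta=0$.

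Let $\bm a^z$ be the potential of the same network driven by $z\bm\xi+\sqrt{1-z^2}\,\bm\xi'$, where $0\le z\le1$ and $\bm\xi'$ is an independent copy of $\bm\xi$. The limit
\begin{equation}
c(t,t';z)=\lim_{N\to\infty}\frac1N\E\langle\bm a(t)\cdot\bm a^z(t')\rangle
\end{equation}
exists and satisfies (Appendix~\ref{app:mf})
\begin{align}
c(t,t';z)={}&\sigma_\theta^2+zs^2I(t,t')\nonumber\\
&+\sum_{k,l}h_kh_l\,\Phi(t-k-1,t'-l-1;z).
\label{eq:mf}
\end{align}
Here $I(t,t')=\sum_{j=1}^{\min(t,t')}h_{t-j}h_{t'-j}$ for Eq.~(\ref{eq:I}) and $I(t,t')=\delta_{tt'}$ for Eq.~(\ref{eq:II}). We put $q_t=c(t,t;1)$ and $\Phi(t,t';z)=g^2\E[f(X)f(X')]$, where $X,X'$ are centered jointly Gaussian variables with variances $q_t,q_{t'}$ and covariance $c(t,t';z)$. If $t<1$ or $t'<1$, then $\Phi=0$.

As is usual in mean-field theory, we assume stationarity. Precisely, we assume that there are constants $q$ and $q_0$ such that
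\begin{equation}
\lim_{t\to\infty}q_t=q,\qquad \lim_{t\to\infty}c(t+\tau,t;0)=q_0\quad\text{for all }\tau .
\label{eq:S}
\end{equation}
For odd networks the second condition holds with $q_0=0$, since $\langle\bm a(t)\rangle=0$. For odd standard ESNs with monotone $f$, the first condition also holds for all $g$ and $s$, because $q_t$ is an orbit of a bounded increasing map. For general networks, Eq.~(\ref{eq:S}) holds when $g\,\mathrm{Lip}(f)\sum_k|h_k|<1$ (Appendix~\ref{app:mf}). In the other cases it is a hypothesis. It concerns only the statistics of the activity and allows chaos.

\subsection{Nonlinear Memory Capacity}

Let $P_d$ be the orthogonal projection onto the Hermite polynomials of total degree $d$ in all past inputs. We define
\begin{equation}
C_d(t)=\lim_{N\to\infty}\frac{\E\langle|P_d\bm a(t)|^2\rangle}{\E\langle|\bm a(t)-\langle\bm a(t)\rangle|^2\rangle},\qquad d\ge1,
\label{eq:Cd}
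\end{equation}
and $C_d=\lim_{t\to\infty}C_d(t)$. For a readout of the potentials of a fixed number $K$ of neurons, the degree-$d$ capacity of Ref.~\cite{Dambre2012} at time $t$ converges in probability to $KC_d(t)$ (Appendix~\ref{app:mf}). Thus $C_1$ is the linear memory capacity per readout neuron. The total capacity $C=\sum_dC_d$ is at most $1$. It can be smaller, because chaos moves variance to ever higher degrees as $t$ grows. We describe the distribution over degrees by
\begin{equation}
\rho(z)=\sum_{d}\frac{C_d}{C}z^d,\quad
\zeta=1-\frac{C_1}{C},\quad
D=\sum_d d\,\frac{C_d}{C}.
\end{equation}
We call $\zeta$ the \textit{nonlinear share} and $D\in[1,\infty]$ the mean degree.

By Mehler's formula, $g^2\E[f(X)f(X')]$ for variances $q,q$ is a power series in the covariance with nonnegative coefficients. Let $F(y)$ be its increment when the covariance changes from $q_0$ to $q_0+y$. Since $q_0\ge0$, we have
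\begin{equation}
F(y)=ry+G(y),\qquad G(y)=\sum_{k\ge\nu}p_ky^k
\label{eq:F}
\end{equation}
for $|y|\le v:=q-q_0$, with $r,p_k\ge0$. Here and below, $\nu=3$ for odd networks and $\nu=2$ otherwise.

Let $L(\tau)=\sum_kh_kh_{k+|\tau|}$. Its Fourier transform is $\hat L=|\hat h|^2$. Under Eq.~(\ref{eq:S}), the limits $C_d$ exist, $C_1>0$, and $r\max\hat L<1$. Moreover, $C_d=b_d(0)/v$, where the $b_d$ are summable even sequences with $\hat b_d\ge0$. The series $b=\sum_{d\ge1}z^db_d$ solves, order by order in $z$, the equation (Appendix~\ref{app:stat})
\begin{subequations}
\label{eq:stat}
\begin{align}
b&=L*[zs^2\delta+F(b)]&&\text{for Eq.~(\ref{eq:I})},\label{eq:statI}\\
b&=zs^2\delta+L*F(b)&&\text{for Eq.~(\ref{eq:II})},\label{eq:statII}
\end{align}
\end{subequations}
where $\delta(\tau)=\delta_{\tau0}$ and $F$ acts pointwise in $\tau$. We write $y(z)=\sum_dz^db_d(0)=vC\rho(z)$. Our main result is an inequality from which the filter, the gain, and the input strength have all disappeared.

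\begin{theorem}
\label{th:main}
For every network of Sec.~\ref{sec:model} that satisfies Eq.~(\ref{eq:S}), and for $0<z<1$,
\begin{equation}
\rho^2\rho''\ge\nu\,\rho'^2\,(z\rho'-\rho).
\label{eq:main}
\end{equation}
Consequently,
\begin{equation}
\rho(z)\ge
\begin{cases}
2\sin\left(\frac13\arcsin z\right)&\text{for odd networks},\\[2pt]
1-\sqrt{1-z}&\text{for all networks},
\end{cases}
\label{eq:profile}
\end{equation}
and
\begin{equation}
\zeta\le\frac{D-1}{\nu D-1}\le\frac1\nu,\qquad
\sum_{d\ge n}\frac{C_d}{C}\le\frac{1.6}{\sqrt n}\quad(n\ge1),
\label{eq:share}
\end{equation}
where the middle fraction is $1/\nu$ if $D=\infty$. If $\zeta\to1/3$ along a sequence of odd networks satisfying Eq.~(\ref{eq:S}), then $D\to\infty$ and, for every $j\ge0$,
\begin{equation}
\frac{C_{2j+1}}{C}\to\frac1{2j+1}\binom{3j}{j}\left(\frac23\right)^{2j+1}\left(\frac13\right)^{j}.
\label{eq:extremal}
\end{equation}
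\end{theorem}

Equation~(\ref{eq:main}) is proved in Appendix~\ref{app:main}. The other statements follow by integrating it. Since $\rho$ increases from $0$ to $1$, we may regard $\psi=z/\rho$ as a function of $w=\rho^{\nu-1}\in[0,1]$. Differentiation gives
\begin{align}
(\nu-1)\frac{d\psi}{dw}&=\frac{\rho/\rho'-z}{\rho^\nu},\nonumber\\
(\nu-1)\frac{d}{dz}\frac{d\psi}{dw}&=-\frac{\rho^2\rho''-\nu\rho'^2(z\rho'-\rho)}{\rho^{\nu+1}\rho'^2}.
\end{align}
Thus Eq.~(\ref{eq:main}) is equivalent to the concavity of $\psi(w)$. We have $\psi(0)=1/(1-\zeta)$ and $\psi(1)=1$, and the slope at $w=1$ is $-(1-1/D)/(\nu-1)$. A concave function lies above its chord and below its tangent, so
\begin{equation}
\frac{\rho-\zeta\rho^\nu}{1-\zeta}\le z\le\rho+\frac{1-1/D}{\nu-1}(\rho-\rho^\nu).
\label{eq:sandwich}
\end{equation}

The upper bound is at most $(\nu\rho-\rho^\nu)/(\nu-1)$, which is increasing on $[0,1]$. Inverting this function gives Eq.~(\ref{eq:profile}). The second line of Eq.~(\ref{eq:profile}) includes odd networks, since $(3\rho-\rho^3)/2\le2\rho-\rho^2$. Dividing the upper bound by $\rho$ and letting $z\to0$ gives the first part of Eq.~(\ref{eq:share}). The second part follows from
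\[
(1-z^n)\sum_{d\ge n}C_d/C\le1-\rho(z)\le\sqrt{1-z}
\]
at $z=1-1/n$, where $z^n\le1/e$. Finally, let $\nu=3$ and $\zeta\to1/3$. Then $D\to\infty$ by Eq.~(\ref{eq:share}), and both bounds in Eq.~(\ref{eq:sandwich}) approach $(3\rho-\rho^3)/2$. Hence $\rho$ tends to the solution of $\rho=\frac23z+\frac13\rho^3$. The continuity theorem for generating functions and Lagrange inversion give Eq.~(\ref{eq:extremal}).

The extremal shares of degrees $1$, $3$, and $5$ are $2/3$, $8/81$, and $32/729$. Equation~(\ref{eq:profile}) also limits the separation of inputs. Indeed, $C\rho(z)$ is the correlation coefficient between the responses to two input streams with correlation $z$. An odd network with $C=1$ cannot make it smaller than $2\sin(\frac13\arcsin z)$.

If the states $x_i$ are read out instead of the potentials, $f$ is applied once more. For nonconstant $f$ and $g>0$, the capacities then have the generating function $F(y(z))/F(v)$. Because $F(y)/y$ increases, their linear share is at least $(1-1/\nu)\,rv/F(v)$. The factor $rv/F(v)$ is the linear share of a single memoryless application of $f$.

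\subsection{Edge of Chaos}
\label{sec:edge}

For an odd standard ESN, Eq.~(\ref{eq:stat}) reduces to
\begin{equation}
y=zs^2+F(y),\qquad q=s^2+F(q).
\label{eq:std}
\end{equation}
The mean-field Lyapunov exponent is $\lambda=\frac12\log F'(q)$~\cite{Molgedey1992,Massar2013}. If $\lambda\le0$, then $y-F(y)$ is strictly increasing on $[0,q]$. Hence $y(1)=q$ and $C=1$, and Eq.~(\ref{eq:std}) becomes
\begin{equation}
\rho=(1-\zeta)z+\zeta\frac{G(q\rho)}{G(q)},\qquad 1-\zeta=\frac{s^2}{(1-r)q}.
\label{eq:GW}
\end{equation}
This is the equation for the number of leaves of a Galton--Watson tree. The corresponding description of feedforward networks is due to Refs.~\cite{Daniely2016,Liang2020}. In this special case Theorem~\ref{th:main} is elementary: a branching process in which every birth produces at least three children can die out with certainty only if at most one third of the individuals reproduce. What Theorem~\ref{th:main} adds is that no filter can improve on this process.

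\begin{theorem}
\label{th:sharp}
Consider the standard ESN without bias and with $f(a)=\mathrm{erf}(\frac{\sqrt\pi}{2}a)$. As $s\to0$, uniformly over the gains with $\lambda\le0$,
\begin{equation}
\zeta=\frac{D-1}{3D-1}+o(1).
\label{eq:sharp}
\end{equation}
For each $s$, these gains realize every $D\in(1,\infty]$. At $\lambda=0$ we have $D=\infty$, and $\rho(z)\to2\sin(\frac13\arcsin z)$ as $s\to0$.
\end{theorem}

To prove this, put $\chi=\pi q/(2+\pi q)$ and $\gamma=s^2/q$. For this activation function, $F(q\rho)=(2g^2/\pi)\arcsin(\chi\rho)$~\cite{Williams1997}. The variance $q$ is the unique fixed point of an increasing concave map, and it increases continuously from $s^2$ to $\infty$ with $g$. The quantity $e^{2\lambda}=(1-\gamma)qF'(q)/F(q)$ increases with $q$ from $0$ to $\infty$. Thus $\lambda\le0$ on an interval $0<g\le g_*(s)$, on which
\begin{equation}
\gamma\ge1-\frac{\sqrt{1-\chi^2}\arcsin\chi}{\chi}=\frac{\chi^2}{3}+O(\chi^4),
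\label{eq:ordered}
\end{equation}
with equality at $g_*$. It follows that $q=O(s^{2/3})$ on this interval. Differentiating Eqs.~(\ref{eq:std}) and (\ref{eq:GW}) and letting $z\to1$, we obtain
\begin{equation}
D=\frac{\gamma}{1-e^{2\lambda}},\qquad \zeta=\frac{D-1}{\bar kD-1},
\end{equation}
where $\bar k=qG'(q)/G(q)=3+O(\chi^2)$. This proves Eq.~(\ref{eq:sharp}). The function $D$ is continuous in $g$, tends to $1$ as $g\to0$, and diverges at $g_*$. The last assertion follows from Theorem~\ref{th:main}.

Our $q$ and $r$ are the quantities $\Sigma^2$ and $r$ of Ref.~\cite{Haruna2019}. At $g=g_*$, Eqs.~(\ref{eq:GW}) and (\ref{eq:ordered}) show that $1-r=\gamma/(1-\zeta)$ is of order $s^{4/3}$. The linear memory function found there decays as $r^n$ with the delay $n$. Thus the networks that approach the extremal nonlinearity also have arbitrarily long linear memory. Substitution in Eqs.~(21), (32), and (35) of that paper shows that its network memory capacity, mutual information, and scaled Fisher memory $Js^2$ tend at the edge to $2/3$, $\frac12\log3$, and $2$.

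\subsection{Single Input Channel}
\label{sec:single}

We now consider the standard ESN with a scalar input,
\begin{equation}
\bm a(t)=W\bm x(t)+s\,\bm u\,\xi(t).
\label{eq:scalar}
\end{equation}
The overlap of two runs then depends on the realization of the input even for $N\to\infty$, so Eq.~(\ref{eq:mf}) is no longer exact. We keep the definition (\ref{eq:Cd}), which is now a population average with each neuron weighted by its variance. For binary input, $P_d$ projects onto products of $d$ distinct inputs. Let $\rho_t(z)=\sum_dC_d(t)z^d$. The symbols $\lambda$ and $\rho$ keep their meaning from Sec.~\ref{sec:edge}.

\begin{theorem}
\label{th:scalar}
Let $0<z<1$.

(i) Let the $\xi(t)$ be independent uniform signs and the $u_i$ independent standard Gaussian variables. Let $f$ be odd, monotone, bounded, and Lipschitz. For all $s$ and $g$ with $\lambda\le0$,
\begin{equation}
\liminf_{t\to\infty}\rho_t(z)\ge2\sin\left(\tfrac13\arcsin z\right),
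\label{eq:binary}
\end{equation}
and $\liminf_{t\to\infty}C_1(t)\ge2/3$.

(ii) Let the $\xi(t)$ be independent standard Gaussian variables, the $u_i$ independent uniform signs, and $f(a)=\mathrm{erf}(\frac{\sqrt\pi}{2}a)$. Then
\begin{equation}
\lim_{s\to0}\ \sup_{g\le g_*(s)}\ \limsup_{t\to\infty}|\rho_t(z)-\rho(z)|=0 .
\label{eq:weak}
\end{equation}
\end{theorem}

The proofs are given in Appendices~\ref{app:binary} and \ref{app:weak}. Part (ii) concerns the network of Ref.~\cite{Haruna2019}. By Vitali's theorem, Eq.~(\ref{eq:weak}) also holds for each Taylor coefficient. Hence this network obeys Eq.~(\ref{eq:profile}) and the bound of one third up to errors that vanish with $s$, and it attains both at $g_*$ in that limit.

\section{Discussion}

The sum rule of Ref.~\cite{Dambre2012} permits any division of the capacity among degrees. We have shown that stationary random networks with high-dimensional white input realize only a small part of these divisions in their potentials. The restriction does not come from the duration of the memory, which diverges along the extremal sequence. It comes from feedback. The nonlinearity that creates high degrees acts again on its own output, and by Eq.~(\ref{eq:share}) the mean degree of an odd network diverges as its nonlinear share approaches one third.

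This complements the finding of Ref.~\cite{Haruna2019}. Linear network memory peaks before the edge of chaos, and for weak input one third of the capacity has become nonlinear by the time the edge is reached. The edge is then optimal in a different sense, since it is extremal for all of the bounds (\ref{eq:profile}), $0<z<1$, at once.

Schuecker et al.~\cite{Schuecker2018} showed that leaky neurons allow a network to remain stable while its Jacobian is expansive. Theorem~\ref{th:main} gives a partial answer to the question of what this dynamic suppression of chaos contributes to information processing~\cite{Haruna2019}. Whatever range of gains a leak or a more elaborate filter stabilizes, a stationary odd network with white input cannot become more nonlinear than the weakly driven standard ESN at its edge.

Three restrictions remain. First, we have not proved Eq.~(\ref{eq:S}) for general filters at large gain. Second, the limit $N\to\infty$ is taken first, with a fixed number of readout neurons. A large readout can amplify nonlinear components of small variance~\cite{Takasu2025}, and our bounds limit only the variance that is available to it. Third, the proof uses the whiteness of the input and the homogeneity of the network. It does not cover temporally correlated inputs or layered architectures, whose extremal problems are open.

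\appendix

\section{Derivation of Eq.~(\ref{eq:mf})}
\label{app:mf}

We use Gaussian conditioning~\cite{Bolthausen2014}. Consider finitely many runs of finite length with the same weights. List the states to which $W$ is applied, in causal order, as $\bm v_1,\dots,\bm v_n$. Orthonormalize them to $\bm e_1,\dots,\bm e_n$. When $\bm v_j$ lies in the span of $\bm e_1,\dots,\bm e_{j-1}$, take any new orthogonal unit vector. Given $U$, the inputs, and the biases, $\bm e_j$ is determined by $W\bm e_1,\dots,W\bm e_{j-1}$. Hence the vectors $\sqrt N\,W\bm e_j/g$ are independent standard Gaussian vectors, independent of those data. Therefore
\begin{equation}
\big((W\bm v_1)_i,\dots,(W\bm v_n)_i\big)^{\mathrm T}=g\,T\bm Z_i,
\label{eq:rep}
\end{equation}
where the $\bm Z_i\in\mathbb R^n$ are independent standard Gaussian vectors and $(TT^{\mathrm T})_{jl}=\bm v_j\cdot\bm v_l/N$. The random matrix $T$ is bounded because $f$ is. For Gaussian $U$ the input terms have a representation of the same form, whose Gram matrix converges since $m\to\infty$. When $U$ is the identity they are already independent across neurons.

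For a bounded Lipschitz test function, the law of large numbers for averages over $i$ holds uniformly over bounded sets of matrices $T$, by a finite net argument. The limit depends only on $TT^{\mathrm T}$, and it does so continuously. Each new entry of the Gram matrix is such an average. By induction on $n$, the empirical distribution of the neurons converges in probability to a Gaussian law. Under this law the recurrent, input, and bias terms are independent, and the covariance of the recurrent terms is $g^2$ times the limiting Gram matrix. Equation~(\ref{eq:rep}) bounds all moments uniformly in $N$, so expectations converge too. This gives Eq.~(\ref{eq:mf}). The same argument applies to Eq.~(\ref{eq:scalar}) conditionally on the inputs.

Mehler's formula gives
\[
\langle a_i(t)a_j^z(t')\rangle=\sum_{d\ge0}z^d\langle P_da_i(t)\,P_da_j(t')\rangle .
\]
By Vitali's theorem, $c(t,t';z)=\sum_{d\ge0}z^dc_d(t,t')$ for $z<1$, where
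\begin{equation}
c_d(t,t')=\lim_{N\to\infty}\frac1N\E\langle P_d\bm a(t)\cdot P_d\bm a(t')\rangle .
\end{equation}
These kernels are positive semidefinite, $\sum_dc_d(t,t)\le q_t$, and $C_d(t)=c_d(t,t)/[q_t-c_0(t,t)]$. In the same way, the Taylor coefficients of $\Phi$ in $z$ are positive semidefinite kernels bounded by $g^2\sup f^2$.

Next we consider $K$ readout neurons at time $t$. Their degree-$d$ capacity is $\mathrm{tr}(\Sigma^{-1}\Sigma_d)$, where $\Sigma$ and $\Sigma_d$ are the covariance matrices over inputs of the $a_i$ and of the $P_da_i$. The covariance of $a_i$ and $a_j^z$ equals $\langle(a_i-\tilde a_i)a_j^z\rangle$, where $\tilde{\bm a}$ is driven by an independent input. Its square is an average over two independent copies of these three runs. By exchangeability, distinct neurons are asymptotically independent with the Gaussian law found above. Under this law, the difference $a_i-\tilde a_i$ of one copy is uncorrelated with every run of the other copy. Wick's formula for the first two moments then shows that the covariance tends to $[c(t,t;z)-c_0(t,t)]\delta_{ij}$ in mean square, for each $z\in[0,1]$. Applying Vitali's theorem along almost surely convergent subsequences, we obtain $\mathrm{tr}(\Sigma^{-1}\Sigma_d)\to KC_d(t)$ in probability, whenever the limiting variance is positive.

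Finally, suppose that $g\,\mathrm{Lip}(f)\sum_k|h_k|<1$. Compare the network with a run started $n$ steps earlier that receives the same inputs from time $1$ on. Let $\Delta_t$ be the supremum over $n$ of the limiting root mean square difference of the two potentials. It is bounded, and
\[
\Delta_t\le g\,\mathrm{Lip}(f)\sum_{k<t-1}|h_k|\Delta_{t-k-1}+O\Big(\sum_{k\ge t-1}|h_k|\Big).
\]
Taking the upper limit gives $\Delta_t\to0$. Given the weights, the earlier run has the law of $\bm a(t+n)$. Hence $\Delta_t$ bounds both $|\sqrt{q_{t+n}}-\sqrt{q_t}|$ and the limiting root mean square of $\langle\bm a(t+n)\rangle-\langle\bm a(t)\rangle$. This implies Eq.~(\ref{eq:S}).

\section{Derivation of Eq.~(\ref{eq:stat})}
\label{app:stat}

Put $J_1=s^2L$ for Eq.~(\ref{eq:I}) and $J_1=s^2\delta$ for Eq.~(\ref{eq:II}). We identify a sequence $J(\tau)$ with the kernel $J(t-t')$. The kernel $\Phi(\cdot,\cdot;1)-\Phi(\cdot,\cdot;0)$ is a limit of covariance kernels, so Eq.~(\ref{eq:mf}) gives $v\ge J_1(0)>0$.

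Take any sequence of times tending to infinity. It has a subsequence $t_n$ along which all the limits
\[
B_d(t,t')=\lim_{n\to\infty}c_d(t_n+t,t_n+t'),\qquad t,t'\in\mathbb Z,\ d\ge1,
\]
exist. They are positive semidefinite, and $\sum_dB_d(t,t)\le v$.

As a function of the covariance, $\Phi$ is analytic and uniformly bounded on the disk of radius $\sqrt{q_tq_{t'}}$, and its Mehler coefficients are continuous in the variances. Since $q_0<q$, Eq.~(\ref{eq:S}) implies that its Taylor coefficients of positive order at $c_0(t_n+t,t_n+t')$ converge to those of $F$. Dominated convergence in the coefficient of $z^d$ in Eq.~(\ref{eq:mf}) now gives
\begin{equation}
B_d=r\mathcal HB_d+J_d ,
\label{eq:Bd}
\end{equation}
where
\[
\mathcal HB(t,t')=\sum_{k,l}h_kh_lB(t-k-1,t'-l-1).
\]
For $d\ge2$, $J_d$ is $\mathcal H$ applied to the coefficient of $z^d$ in $G(\sum_jz^jB_j)$. It involves only $B_1,\dots,B_{d-1}$.

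The operator $\mathcal H$ preserves positive semidefiniteness, and on functions of $t-t'$ it is convolution with $L$. Iterating Eq.~(\ref{eq:Bd}) for $d=1$, we obtain
\begin{equation}
v\ge\int_{-\pi}^{\pi}\frac{d\omega}{2\pi}\,\hat J_1(\omega)\sum_{n\ge0}[r\hat L(\omega)]^n .
\end{equation}
Suppose that $r\hat L(\omega_0)\ge1$ for some $\omega_0$. Since $\hat L$ is Lipschitz, $1-r\hat L(\omega)$ is at most a constant times $|\omega-\omega_0|$. Since also $\hat J_1(\omega_0)>0$, the integral diverges. Therefore $r\max\hat L<1$.

It follows that the symbol $1-re^{-i(\omega+\omega')}\hat h(\omega)\hat h(\omega')$ of $1-r\mathcal H$ has no zeros. Wiener's lemma states that a summable function on $\mathbb Z^n$ whose Fourier transform has no zeros has a summable convolution inverse. Thus Eq.~(\ref{eq:Bd}) has only one bounded solution. If $J_d$ is a summable function of $t-t'$, this solution is the summable function $b_d=(\delta-rL)^{-1}*J_d$. Induction on $d$ shows that this is the case for every $d$, and that $B_d$ does not depend on the subsequence. Hence $c_d(t+\tau,t)\to b_d(\tau)$, and Eq.~(\ref{eq:Bd}) is Eq.~(\ref{eq:stat}). Each $b_d$ is even and has $\hat b_d\ge0$, because $B_d$ is positive semidefinite. Finally, $b_1(0)\ge J_1(0)>0$.

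\section{Derivation of Eq.~(\ref{eq:main})}
\label{app:main}

Equation~(\ref{eq:main}) is homogeneous in $\rho$, so it suffices to prove it for $y$.

\subsection{Filtered input}

Let $\ell=L*(\delta-rL)^{-1}$. It is even and summable, and $\hat\ell\ge0$. Equation~(\ref{eq:statI}) reads
\begin{equation}
b=\ell*J,\qquad J=zs^2\delta+G(b).
\label{eq:lJ}
\end{equation}
Primes on $b$, $J$, and $y$ denote derivatives in $z$. Convolution with $\ell$ is symmetric, so $\sum_\tau bJ'=\sum_\tau b'J$ and $\sum_\tau b'J''=\sum_\tau b''J'$ as formal power series. Inserting $J$ gives
\begin{align}
s^2(zy'-y)&=\sum_k(k-1)p_k\sum_\tau b^kb',\label{eq:id1}\\
s^2y''&=\sum_kk(k-1)p_k\sum_\tau b^{k-2}b'^3 .\label{eq:id2}
\end{align}

Fix $0<z<1$. Define the spectrum and the mean degree at frequency $\omega$ by
\begin{equation}
S(\omega)=\sum_dz^d\hat b_d(\omega),\qquad
R(\omega)=\frac{\sum_d d\,z^d\hat b_d(\omega)}{S(\omega)} .
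\end{equation}
We set $R=1$ where $S=0$, so that $1\le R<\infty$ almost everywhere. With $\int$ denoting $\int_{-\pi}^{\pi} d\omega/2\pi$, we have $\int S=y$ and $\int SR=zy'$. Put $\bar R=zy'/y$.

Consider the group of $(k+1)$-tuples $(\omega_0,\dots,\omega_k)$ whose sum vanishes modulo $2\pi$. Let $\mu_k$ be the measure on it with density $p_k\prod_jS(\omega_j)$ with respect to the normalized Haar measure. This measure is invariant under all permutations of the $k+1$ frequencies. We write $\mu_k[\cdots]$ for integrals, $R_j=R(\omega_j)$, and
\[
\mu[\cdots]=\sum_k(k-1)\mu_k[\cdots]
\]
for functions of $\omega_0,\omega_1,\omega_2$. In Fourier variables, every term on the right-hand sides of Eqs.~(\ref{eq:id1}) and (\ref{eq:id2}) is nonnegative. The left-hand sides converge for $z<1$. Tonelli's theorem therefore gives the finite identities
\begin{align}
A:=s^2zy(\bar R-1)&=\mu[R_0],\label{eq:A}\\
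s^2z^3y''&=\sum_kk(k-1)\mu_k[R_0R_1R_2].\label{eq:y2}
\end{align}
If $A=0$, then Eq.~(\ref{eq:main}) follows from $y''\ge0$. Assume $A>0$. We shall show that
\begin{equation}
\mu[R_0R_1R_2]\ge\bar R^2\mu[R_0].
\label{eq:key}
\end{equation}
Since $k\ge\nu$, Eqs.~(\ref{eq:A})--(\ref{eq:key}) give $z^2y''\ge\nu\bar R^2(zy'-y)$, which is Eq.~(\ref{eq:main}).

Let $H=\sum_kp_kS^{*k}$ be the spectrum of $G(b)$, where $S^{*k}$ is the $k$-fold convolution in frequency. Let $\dot H=z\,\partial H/\partial z$, taken term by term. Equation~(\ref{eq:lJ}) gives $S=\hat\ell\,(zs^2+H)$ and $SR=\hat\ell\,(zs^2+\dot H)$. Hence
\begin{equation}
zs^2(R-1)=\dot H-RH
\end{equation}
almost everywhere on $\{S>0\}$. The filter has dropped out of this relation. For $\epsilon>0$, put $X=R-1+\epsilon$ and $X_j=X(\omega_j)$. Multiplying by $S/X$ and integrating, we obtain
\begin{equation}
zs^2\int S\,\frac{R-1}{X}=\sum_k\mu_k\left[\frac{kR_1-R_0}{X_0}\right].
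\label{eq:test}
\end{equation}
All terms are absolutely integrable, because $X\ge\epsilon$ and $\sum_kk\mu_k[R_1]\le2A$.

The left-hand side of Eq.~(\ref{eq:test}) is at most $zs^2y=A/(\bar R-1)$. On the right-hand side, we write
\[
\frac{kR_1-R_0}{X_0}=(k-1)\frac{R_1}{X_0}+\left(\frac{X_1}{X_0}-1\right).
\]
The last bracket has a nonnegative integral, by the symmetry of $\mu_k$ and the inequality $X_1/X_0+X_0/X_1\ge2$. Letting $\epsilon\downarrow0$ by monotone convergence and permuting the indices, we find
\begin{equation}
\frac1A\,\mu\left[\frac{R_0}{R_j-1}\right]\le\frac1{\bar R-1},\qquad j=1,2.
\label{eq:harm}
\end{equation}

Let $\mathbb E_*$ denote expectation under the probability measure $R_0\mu/A$. The function $u\mapsto\log(1+1/u)$ is convex and decreasing, and its value at $u=1/(R_j-1)$ is $\log R_j$. By Jensen's inequality and Eq.~(\ref{eq:harm}), $\mathbb E_*\log R_j\ge\log\bar R$ for $j=1,2$. A second application of Jensen's inequality gives
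\[
\mathbb E_*[R_1R_2]\ge\exp\left(\mathbb E_*\log R_1+\mathbb E_*\log R_2\right)\ge\bar R^2 .
\]
This is Eq.~(\ref{eq:key}).

\subsection{Direct input}

In Eq.~(\ref{eq:statII}) we have $L\ge0$, and hence $r\sum_\tau L(\tau)=r\hat L(0)<1$. Define a formal series $n(\tau;Y)=\sum_{j\ge1}n_j(\tau)Y^j$ by
\begin{equation}
n=L*\left[F(Y)\delta+(1-\delta)F(n)\right].
\label{eq:taboo}
\end{equation}
At order $j$, this equation reads $n_j=rL*[(1-\delta)n_j]$ plus a source. The source is built from $n_1,\dots,n_{j-1}$ with nonnegative coefficients. The Neumann series gives a unique bounded solution, which is nonnegative. It vanishes for $1<j<\nu$.

Now put $Y=y(z)$. By Eq.~(\ref{eq:statII}), the series $b-zs^2\delta$ also solves Eq.~(\ref{eq:taboo}). The same uniqueness argument, applied order by order in $z$, gives $y-zs^2=n(0;y)$. All coefficients of $n$ and $y$ are nonnegative, so this identity holds numerically for $0<z<1$. Thus
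\begin{equation}
\frac{s^2z}{y}=1-n_1(0)-\sum_{j\ge\nu}n_j(0)\,y^{j-1}.
\end{equation}
The right-hand side is a concave function of $y^{\nu-1}$. As shown after Theorem~\ref{th:main}, this is equivalent to Eq.~(\ref{eq:main}).

\section{Derivation of Eq.~(\ref{eq:binary})}
\label{app:binary}

Drive two runs with inputs $\xi(t)$ and $\xi(t)\epsilon_t$, where the $\epsilon_t$ are independent signs of mean $z$. Given the inputs, the potentials of a typical neuron are jointly Gaussian by Appendix~\ref{app:mf}. Since $\xi(t)^2=1$, their variances are the deterministic $q_t$ of Sec.~\ref{sec:model}. Their covariance obeys
\begin{equation}
K_1=s^2\epsilon_1,\qquad K_{t+1}=s^2\epsilon_{t+1}+F_t(K_t),
\end{equation}
where $F_t$ is the series (\ref{eq:F}) at variance $q_t$. Averaging over the $\epsilon_t$ multiplies a product of $d$ distinct inputs by $z^d$, and $\langle\bm a(t)\rangle=0$. Hence $\rho_t(z)=\langle K_t\rangle/q_t$.

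The covariance $K_t$ is a power series in $\epsilon_1,\dots,\epsilon_t$ with nonnegative coefficients of sum $q_t$. Replacing every $\epsilon_j$ by $z$ turns it into $c(t,t;z)$. Since $\langle\epsilon_j^n\rangle\ge z^n$ for all $n$, we obtain $\rho_t(z)\ge c(t,t;z)/q_t$. Both sides vanish at $z=0$, so also $C_1(t)\ge c_1(t,t)/q_t$. For $\lambda\le0$ we have $C=1$, and the two lower bounds tend to $\rho(z)$ and $1-\zeta$. Theorem~\ref{th:main} completes the proof.

\section{Derivation of Eq.~(\ref{eq:weak})}
\label{app:weak}

Let $s_t,s_t'$ be the inputs of two runs, with variance $s^2$ and correlation $z$. Given the inputs, the potentials of a typical neuron are $us_t$ and $us_t'$ plus a centered Gaussian pair independent of the sign $u$. Let $Q_t,Q_t'$ be their second moments and $K_t$ their mixed moment. Then $\rho_t(z)=\langle K_t\rangle/\langle Q_t\rangle$.

A sign and a standard Gaussian variable have the same first three moments, and $f$ has bounded derivatives. Taylor's formula therefore allows us to replace $u$ by a Gaussian variable with an error of fourth order in the inputs. The arcsine formula~\cite{Williams1997} then gives
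\begin{align}
K_{t+1}={}&s_{t+1}s_{t+1}'+O(s_t^4+s_t'^4)\nonumber\\
&+\frac{2g^2}{\pi}\arcsin\frac{\pi K_t}{\sqrt{(2+\pi Q_t)(2+\pi Q_t')}},\label{eq:K}\\
Q_{t+1}={}&s_{t+1}^2+O(s_t^4)+g^2V(Q_t),\label{eq:Q}
\end{align}
where $V(Q)=\frac2\pi\arcsin\frac{\pi Q}{2+\pi Q}$. The error terms depend only on inputs up to time $t$. All implied constants are uniform in $t$, in $g\le g_*$, and in small $s$. In particular, we may assume $q\le1$, so that $s^2\le\gamma$.

We first bound the fluctuations of $Q_t$. The function $V$ is increasing and concave, $V(0)=0$, and $g^2V(q)=(1-\gamma)q$. Hence $g^2|V(Q)-V(q)|\le(1-\gamma)|Q-q|$ for all $Q\ge0$. For independent $Y$ and $Y'$ with $\langle Y'\rangle=0$, expansion of the fourth power gives $\|Y+Y'\|_4^2\le\|Y\|_4^2+4\|Y'\|_4^2$. We apply this to Eq.~(\ref{eq:Q}) with $Y'=s_{t+1}^2-s^2$. For $e_t=\|Q_t-q\|_4$, we find
\begin{align*}
e_{t+1}^2&\le\left[(1-\gamma)e_t+O(s^4)\right]^2+O(s^4)\\
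&\le(1-\gamma)e_t^2+O(s^8/\gamma+s^4).
\end{align*}
Thus, for all large $t$,
\begin{equation}
\|Q_t/q-1\|_4=O(\sqrt\gamma),
\label{eq:conc}
\end{equation}
and the same holds for $Q_t'$.

Put $\kappa=\chi^2/6$. It suffices to prove Eq.~(\ref{eq:weak}) along sequences $s\to0$, $g\le g_*(s)$, for which $\gamma$ and $\kappa/\gamma$ converge. By Eq.~(\ref{eq:ordered}), the limit $\eta$ of $\kappa/\gamma$ lies in $[0,1/2]$. Equation~(\ref{eq:std}) reads
\begin{equation}
\rho=\gamma z+(1-\gamma)\left[\rho-\kappa(\rho-\rho^3)+O(\kappa^2)\right].
\label{eq:mfexp}
\end{equation}

Suppose first that $\gamma$ has a positive limit. Then $\rho\to z$, $q=O(s^2)$, and $1-g^2$ has the same positive limit as $\gamma$. Equations~(\ref{eq:K}) and (\ref{eq:conc}) give $\langle K_{t+1}\rangle=zs^2+g^2\langle K_t\rangle+O(s^4)$ for large $t$. The same relation with $z=1$ holds for $\langle Q_t\rangle$. Hence $\rho_t(z)=z+O(s^2)$ for large $t$, as required.

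Suppose next that $\gamma\to0$, and put
\[
\Psi(\varphi)=z-\varphi-\eta(\varphi-\varphi^3).
\]
This function has a zero $\bar\rho\in[0,z]$. For $|\varphi|\le1$,
\begin{align}
(\varphi-\bar\rho)\Psi(\varphi)&=-(\varphi-\bar\rho)^2\left[1+\eta-\eta(\varphi^2+\varphi\bar\rho+\bar\rho^2)\right]\nonumber\\
&\le-(1-z)(\varphi-\bar\rho)^2 .
\label{eq:drift}
\end{align}
Equation~(\ref{eq:mfexp}) gives $\Psi(\rho)\to0$, and thus $\rho\to\bar\rho$.

Let $\varphi_t=K_t/\sqrt{Q_tQ_t'}\in[-1,1]$. Consider the event that, at times $t$ and $t+1$ and in both runs, $|Q/q-1|\le\gamma^{1/8}$ and the squared input is at most $s^2\gamma^{-1/16}$. For large $t$, its complement has probability $O(\gamma^{3/2})$, by Eq.~(\ref{eq:conc}) and the Gaussian tail bound. On this event, the correlation coefficient of the recurrent parts at time $t+1$ is
\[
\tilde\varphi_t=\varphi_t-\kappa(\varphi_t-\varphi_t^3)+o(\gamma).
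\]
Indeed, expanding the arcsines in Eqs.~(\ref{eq:K}) and (\ref{eq:Q}) leaves errors $O(\kappa\gamma^{1/8}+\kappa^2+s^4\gamma^{-1/8}/q)$. Furthermore,
\[
\varphi_{t+1}=\frac{s_{t+1}s_{t+1}'}{\sqrt{Q_{t+1}Q_{t+1}'}}
+\tilde\varphi_t\sqrt{\Big(1-\frac{s_{t+1}^2}{Q_{t+1}}\Big)\Big(1-\frac{s_{t+1}'^2}{Q_{t+1}'}\Big)} .
\]
Therefore $\varphi_{t+1}-\varphi_t=\Xi_t+o(\gamma)$ on the same event, where
\[
\Xi_t=\frac{2s_{t+1}s_{t+1}'-(s_{t+1}^2+s_{t+1}'^2)\varphi_t}{2q}-\kappa(\varphi_t-\varphi_t^3).
\]
Given the inputs up to time $t$, the mean of $\Xi_t$ is $\gamma\Psi(\varphi_t)+o(\gamma)$. Also $\|\Xi_t\|_2=O(\gamma)$. Since $\varphi_t$ is bounded, the exceptional event contributes $o(\gamma)$ to the change of the mean square deviation from $\bar\rho$. Equation~(\ref{eq:drift}) now yields
\[
\langle(\varphi_{t+1}-\bar\rho)^2\rangle\le[1-2(1-z)\gamma]\langle(\varphi_t-\bar\rho)^2\rangle+o(\gamma),
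\]
uniformly for large $t$. Hence $\limsup_t\langle(\varphi_t-\bar\rho)^2\rangle\to0$. Together with Eq.~(\ref{eq:conc}), this gives $\limsup_t|\rho_t(z)-\bar\rho|\to0$, which proves Eq.~(\ref{eq:weak}).

\end{document}
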